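\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\sB{\mathscr{B}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}
\def\HS{\mathrm{HS}}
\newenvironment{pf}[1]{\medskip\noindent{\sc Proof of #1.}}{\hfill$\square$\medskip}

\begin{document}
\title{On the Sharp Sample Size for Tensor Completion\\ via Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Zhang proved that nuclear norm minimization completes an incoherent third order tensor of dimension $d$ and small rank $r$ from order $\sqrt r(d\log d)^{3/2}$ random entries. We remove the logarithms from this requirement and find its best constant, for tensors of every order $k\ge3$. Let $n_*$ be the number of entries of the tensor times the smallest max norm of a subgradient of the nuclear norm at it. Suppose that the tensor is nearly cubic, with rank and coherence $d^{o(1)}$. For $k\ge4$, the probability of exact recovery passes from zero to one at $(1+o(1))n_*$ observations. For $k=3$, the transition lies between $n_*$ and $(2/\sqrt3)n_*$, and both ends are attained. We also give a finite sample bound for arbitrary dimensions and ranks. The constants come from an extremal problem for the spectral norm of sparse hypergraphs, which we solve exactly.
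\end{abstract}

\section{Introduction}

Let $T\in\R^{d_1\times\cdots\times d_k}$ be a nonzero tensor of fixed order $k\ge3$, and write $d=d_1+\cdots+d_k$ and $D=d_1\cdots d_k$. We observe $T$ on a uniformly random set $\Omega$ of $n$ positions and wish to fill in the other entries. Following the success of nuclear norm minimization for matrices (Cand\`es and Recht, 2009; Gross, 2011), Yuan and Zhang (2016) studied the program
\begin{equation}\label{prog}
\min_X\|X\|_*\qquad\text{subject to }X(\omega)=T(\omega)\quad\forall\omega\in\Omega.
\end{equation}
Here $\|\cdot\|_*$ is dual to the spectral norm $\|X\|=\max_{\|x_j\|\le1}\langle X,x_1\otimes\cdots\otimes x_k\rangle$. We say that $T$ is \emph{recovered} if it is the unique solution of (\ref{prog}). Their main theorem concerns $k=3$. For a nearly cubic tensor of small rank $r$ and coherence $\alpha_0$, it gives recovery with high probability when
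\begin{equation}\label{old}
n\ge C\alpha_0\sqrt{rD}\,(\log d)^{3/2}.
\end{equation}
Yuan and Zhang (2017) noted that the argument yields $d^{k/2}\,{\rm poly}(r,\log d)$ for higher orders, and raised the question of how tight this is.

Much of the later work concerns other estimators. Polynomial time methods for third order tensors work with $d^{3/2}\,{\rm poly}(r,\log d)$ entries under various assumptions. See, e.g., Jain and Oh (2014), Potechin and Steurer (2017), Xia and Yuan (2019), and Kivva and Potechin (2020). Norms that build in incoherence can need fewer entries than (\ref{prog}) (Yuan and Zhang, 2017; Ghadermarzy, Plan and Y{\i}lmaz, 2019). The closest recent work is on sparse random tensors. Lucca and Pesenti (2026) removed the logarithmic losses from spectral norm bounds at the density relevant here, and applied this to the sampling error in tensor completion. Zhou and Zhu (2026) and Lin and Lu (2026) found the order of the norm at all densities. These bounds can be used to reduce the logarithms in (\ref{old}). They hold up to constant factors, however, and do not say where recovery begins.

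We show that this point is governed by
\begin{equation}\label{nstar}
n_*=Dp_*,\qquad p_*=\min\big\{\|G\|_{\max}:\ \|G\|\le1,\ \langle G,T\rangle=\|T\|_*\big\},
\end{equation}
where $\|G\|_{\max}$ is the largest absolute entry of $G$. Put
\[
\rho_3=2/\sqrt3,\qquad \rho_k=1\quad(k\ge4).
\]
For nearly cubic tensors with rank and coherence $d^{o(1)}$, recovery fails when $n\le(1-\eps)n_*$ and succeeds when $n\ge(\rho_k+\eps)n_*$, with probability tending to one. This is the exact threshold of every such tensor of order at least four. For $k=3$ we have $n_*\le\alpha_0\sqrt{rD}$, so (\ref{old}) improves to
\[
n\ge\big(2/\sqrt3+\eps\big)\,\alpha_0\sqrt{rD},
\]
and we prove that $2/\sqrt3$ cannot be lowered. The quantity $n_*$ may also be of smaller order than $\alpha_0\sqrt{rD}$. For a random $m\times m\times m$ tensor of rank one, (\ref{old}) asks for order $m^{3/2}(\log m)^3$ entries, whereas $n_*\sim\pi\sqrt{m^3(\log m)/2}$.

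The usual proof of recovery shows that a rescaled sample of a subgradient is close to its mean in spectral norm. At the threshold this is false, and deleting observations does not repair it (see Zhou and Zhu, 2026, equation (2.20)). We use instead that the subgradient acts on flat vectors and the sampling error on sparse ones. The norm of their sum is then essentially the larger of the two norms. After discarding a vanishing fraction of the sample, we bound the error by the spectral norm of a bounded hypergraph in which any $\ell\ge1$ edges cover at least $k(\ell+1)/2$ vertices. The largest such norm is $\rho_k$.

Section~\ref{sec:tensor} collects the facts about tensors that we need. Section~\ref{sec:main} states the results and derives them from two lemmas on sampling. Section~\ref{sec:thin} solves the extremal problem, and Section~\ref{sec:conc} proves the two lemmas. Some remaining questions are discussed in Section~\ref{sec:disc}.

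\section{Tensor}\label{sec:tensor}

Constants denoted by $C$ depend only on $k$. We write $\|X\|_1$ and $\|X\|_{\HS}$ for the entrywise $\ell_1$ and $\ell_2$ norms, so that $\|X\|_{\max}\le\|X\|\le\|X\|_{\HS}$. For a tuple of vectors $x=(x_1,\ldots,x_k)$, let $X[x]=\langle X,x_1\otimes\cdots\otimes x_k\rangle$, and let $|x|$ be obtained by taking absolute values of all coordinates. The set of tuples with all $\|x_j\|\le1$ is $\sB$. For a set $H$ of positions, $\one_H$ is its indicator tensor, and $\cP_H$ sets the entries outside $H$ to zero.

\subsection{Projections and Subdifferential}

Let $P_j$ be the orthogonal projection onto the span of the mode-$j$ fibers of $T$, let $r_j$ be its rank, and let $P_j^\perp=I-P_j$. For $J\subseteq[k]$, let $\cQ_J$ apply $P_j^\perp$ in the modes $j\in J$ and $P_j$ in the other modes. Define
\[
\cQ=\sum_{|J|\le1}\cQ_J,\qquad\cQ^\perp=\sum_{|J|\ge2}\cQ_J,\qquad z(x)=\max_j\|P_j^\perp x_j\|.
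\]
With the identity in position $j$, we also have
\begin{equation}\label{Q}
\cQ=\sum_{j=1}^kP_1\otimes\cdots\otimes I\otimes\cdots\otimes P_k-(k-1)\cQ_\emptyset.
\end{equation}
The subdifferential of the nuclear norm at $T$ is the compact convex set
\[
\partial(T)=\{G:\|G\|\le1,\ \langle G,T\rangle=\|T\|_*\}.
\]
It is mapped into itself by $\cQ_\emptyset$, so we may fix $W\in\partial(T)$ with $\cQ_\emptyset W=W$. The next lemma is a crude form of the inclusions of Yuan and Zhang (2016, 2017). See also Guan, Jiang and Li (2025).

\begin{lemma}\label{lm:sub}
For every tensor $X$ and every $x\in\sB$,
\[
W[x]\le1-z(x)^2/2,\qquad|(\cQ^\perp X)[x]|\le2^k\|X\|z(x)^2.
\]
Hence $(1-\eta)G+\eta W+\cQ^\perp X\in\partial(T)$ if $G\in\partial(T)$, $0\le\eta\le1$ and $\|X\|\le2^{-k-1}\eta$.
\end{lemma}

\begin{pf}{Lemma \ref{lm:sub}}
We have $W[x]\le\prod_j\|P_jx_j\|\le\sqrt{1-z(x)^2}$ and $|(\cQ_JX)[x]|\le\|X\|z(x)^{|J|}$. The last assertion follows from the two bounds and $\cQ^\perp T=0$.
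\end{pf}

\subsection{Coherence}

With $e_a$ and $e_\omega$ denoting canonical basis vectors and tensors, put
\[
\mu=\max_{j,a}\frac{d_j}{r_j}\|P_je_a\|^2,\qquad w=\|W\|_{\max},\qquad\zeta=\max_\omega\|\cQ e_\omega\|_{\HS}^2.
\]
Every element of $\partial(T)$ has Hilbert--Schmidt norm at least one. Together with $W=\cQ_\emptyset W$ and (\ref{Q}), this gives
\[
D^{-1/2}\le p_*\le w\le\prod_j(\mu r_j/d_j)^{1/2},\qquad\zeta\le\sum_j\prod_{l\ne j}(\mu r_l/d_l).
\]
For $k=3$, Yuan and Zhang (2016) define the rank $r$ by $r^2d=r_1r_2d_3+r_1d_2r_3+d_1r_2r_3$. Their assumptions are $\mu\le\mu_0$ and $w\le\alpha_0\sqrt{r/D}$, which imply
\begin{equation}\label{dict}
n_*\le Dw\le\alpha_0\sqrt{rD},\qquad D\zeta\le\mu_0^2r^2d.
\end{equation}

We call a sequence of tensors \emph{regular} if $d\to\infty$ and, for every $j$,
\[
d_j=d^{1-o(1)},\qquad\mu r_j=d^{o(1)}.
\]
No condition number is involved. Along a regular sequence,
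\begin{equation}\label{scales}
p_*=d^{-k/2+o(1)},\qquad w=d^{-k/2+o(1)},\qquad\zeta\le d^{1-k+o(1)}.
\end{equation}

The next lemma evaluates $n_*$ in a basic example.

\begin{lemma}\label{lm:one}
If $T=u_1\otimes\cdots\otimes u_k$ with unit vectors $u_j$, then $p_*\ge\|u_1\|_\infty/\prod_{j>1}\|u_j\|_1$. If the $u_j$ are independent and uniform on the sphere of $\R^m$, then as $m\to\infty$,
\[
n_*=(1+o_\P(1))\,(\pi/2)^{(k-1)/2}\sqrt{2m^k\log m}.
\]
\end{lemma}

\begin{pf}{Lemma \ref{lm:one}}
The contraction of $G\in\partial(T)$ with $u_2,\ldots,u_k$ has norm at most one and inner product one with $u_1$. It therefore equals $u_1$, which proves the first claim.

For random vectors, $\|u_j\|_\infty\sim\sqrt{2(\log m)/m}$ and $\|u_j\|_1\sim\sqrt{2m/\pi}$ in probability. It remains to construct a matching subgradient. Write $u_j=u_j'+u_j''$, where $u_j''$ keeps the coordinates of absolute value above $(\log m)^{1/(4k)}/\sqrt m$. The coordinates have sub-Gaussian tails, so $\theta=\max_j\|u_j''\|$ is $o_\P((\log m)^{-A})$ for every fixed $A$. In particular $\|u_j'\|_1\sim\|u_j\|_1$. Put $s_j={\rm sgn}(u_j')/\|u_j'\|_1$ and
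\[
G_0=u_1'\otimes\cdots\otimes u_k'+\sum_js_1\otimes\cdots\otimes s_{j-1}\otimes u_j''\otimes s_{j+1}\otimes\cdots\otimes s_k.
\]
The summands have disjoint supports, so $m^k\|G_0\|_{\max}$ has the asserted asymptotic value. Also $\|G_0-T\|_{\HS}=O_\P(\theta)$. By Lemma~\ref{lm:sub} with $W=T$, the tensor
\[
T+\cQ^\perp(G_0-T)=G_0-\cQ(G_0-T)
\]
lies in $\partial(T)$ with probability tending to one. The contraction of $G_0-T$ with all $u_l$, $l\ne j$, is $(\prod_{l\ne j}\|u_l'\|^2-1)u_j'+\sum_{l\ne j}\|u_l''\|^2s_j$. Thus (\ref{Q}) gives $\|\cQ(G_0-T)\|_{\max}=O_\P(\theta)((\log m)/m)^{k/2}$, which is negligible.
\end{pf}

\section{Exact Tensor Recovery}\label{sec:main}

Our main result locates the transition of (\ref{prog}).

\begin{theorem}\label{th:1}
Fix $k\ge3$ and $\eps\in(0,1)$. Let $T$ run through a regular sequence, and let $\Omega$ be a uniformly random set of $n$ positions.
\begin{enumerate}
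\item[(i)] If $n\le(1-\eps)n_*$, then $\P\{T\text{ is a solution of (\ref{prog})}\}\to0$.
\item[(ii)] If $n\ge(\rho_k+\eps)n_*$, then $\P\{T\text{ is recovered}\}\to1$.
\end{enumerate}
\end{theorem}

The two bounds meet for $k\ge4$. For $k=3$, neither constant can be improved.

\begin{theorem}\label{th:2}
There are two regular sequences of third order tensors, both with $n_*=Dw$, such that for every fixed $\eps\in(0,1)$:
\begin{enumerate}
\item[(i)] along the first, $\P\{T\text{ is recovered}\}\to0$ if $n\le(2/\sqrt3-\eps)n_*$;
\item[(ii)] along the second, $\P\{T\text{ is recovered}\}\to1$ if $n\ge(1+\eps)n_*$.
\end{enumerate}
\end{theorem}

Without regularity, we have the following finite sample statement.

\begin{theorem}\label{th:3}
For every nonzero $T$ and every $n$, $\P\{T\text{ is recovered}\}\le n/n_*$. On the other hand, let $\beta>0$ and $0<\delta\le1$. Then $T$ is recovered with probability at least $1-d^{-\beta}$ provided that
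\begin{equation}\label{finite}
n\ge C(1+\beta)D\Big\{\delta^{-1}w+w^2d^{1+\delta}(\log d)^{k-1}+\zeta(\log d)^2\Big\}.
\end{equation}
\end{theorem}

For $k=3$, (\ref{dict}) shows that it suffices to have
\begin{equation}\label{three}
n\ge C(1+\beta)\Big\{\delta^{-1}\alpha_0\sqrt{rD}+\alpha_0^2rd^{1+\delta}(\log d)^2+\mu_0^2r^2d(\log d)^2\Big\}.
\end{equation}
Theorem 1 of Yuan and Zhang (2016) requires, for some $\delta_1,\delta_2\in[1/\log d,1/2]$,
\[
n\ge C\delta_2^{-1}\Big\{\sqrt{q_1(1+\beta)D/\delta_1}+q_1d^{1+\delta_1}+q_2d^{1+\delta_2}\Big\},
\]
with $q_1=(\beta+\log d)^2\alpha_0^2r\log d$ and $q_2=(1+\beta)\mu_0^2r^2\log d$. Take $\delta=\delta_1$ and use $d^{\delta_2}/\delta_2\ge\log d$. Each term of (\ref{three}) is then at most a numerical multiple of the corresponding term there, so Theorem~\ref{th:3} contains that theorem over its whole range. For $d_1\asymp d_2\asymp d_3$ and fixed $\alpha_0,\mu_0,\beta$, it needs only order $\sqrt r\,d^{3/2}$ entries whenever $r^3(\log d)^4\le d$.

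In the proofs we use \emph{Bernoulli samples of rate $p$}, which contain each position independently with probability $p$. Being a solution of (\ref{prog}), and being the unique solution, are increasing properties of $\Omega$. The binomial distribution with integer mean $n$ has median $n$. Hence the probability of a monotone event under uniform sampling is at most twice its probability at rate $n/D$. Note also that a Bernoulli sample of rate $p$ can be coupled to contain independent samples whose rates sum to at most $p$.

\subsection{Recovery with a Dual Certificate}

By the first order optimality condition, $T$ solves (\ref{prog}) if and only if some $G\in\partial(T)$ is supported on $\Omega$. For uniqueness we use the following criterion.

\begin{lemma}\label{lm:cert}
Suppose that $\cP_\Omega$ is injective on the range of $\cQ$. Suppose also that some $G\in\partial(T)$ is supported on $\Omega$ and satisfies $G[x]<1$ for all $x\in\sB$ with $z(x)>0$. Then $T$ is recovered.
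\end{lemma}

\begin{pf}{Lemma \ref{lm:cert}}
Any solution $X$ satisfies $\langle G,X\rangle=\langle G,T\rangle=\|T\|_*\ge\|X\|_*$. Write $X$ as a positive combination of unit rank-one tensors, with coefficients summing to $\|X\|_*$. Each of them must have $G[x]=1$, and hence $z(x)=0$. So $X-T$ is in the range of $\cQ$, and injectivity gives $X=T$.
\end{pf}

\subsection{Constructing a Dual Certificate}\label{sec:construct}

We need two lemmas, both proved in Section~\ref{sec:conc}. The first is a version of the golfing scheme of Gross (2011). For $\beta>0$, $0<\delta\le1$ and a rate $p$, write
\begin{equation}\label{ks}
\kappa=(1+\beta)/\delta,\qquad\sigma^2=(1+\beta)pd^{1+\delta}(\log d)^{k-1}.
\end{equation}

\begin{lemma}\label{lm:golf}
Let $E=\cQ E$ be fixed, and let $\Omega$ be a Bernoulli sample of rate $p\ge C(1+\beta)\zeta(\log d)^2$. With probability at least $1-d^{-\beta}$, $\cP_\Omega$ is injective on the range of $\cQ$, and there is a tensor $Y$ supported on $\Omega$ with
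\[
\cQ Y=E,\qquad\|Y-E\|\le C(\kappa+\sigma)\|E\|_{\max}/p.
\]
\end{lemma}

The second lemma supplies the sharp constant. Set
\[
\nu=1/(8k),\qquad\gamma=d^{-1/(9k)},\qquad\eta=d^{-1/(30k)},
\]
so that $\gamma=o(\eta^3)$. Call a vector \emph{flat} if its sup norm is at most $d^{-1/2+\nu}$, and \emph{sparse} if it has at most $d^{1-2\nu}$ nonzero coordinates. Every vector in the unit ball is the sum of a flat vector and a sparse vector with disjoint supports. If $x\in\sB$ has a sparse component, then $\prod_j\|x_j\|_1\le d^{k/2-\nu}$, and therefore
\begin{equation}\label{small}
|A[x]|=o(\gamma)\qquad\text{whenever }\|A\|_{\max}\le d^{-k/2+o(1)}.
\end{equation}
All such estimates below are uniform in $x$.

\begin{lemma}\label{lm:prune}
Consider a regular sequence and fix $\eps>0$. Let $\Omega$ be a Bernoulli sample of rate $p=d^{-k/2+o(1)}$, and let $G$ be deterministic with $\|G\|_{\max}\le p$. With probability tending to one there is a set $H\subseteq\Omega$, with at most one position in each fiber, for which the following hold with $Y=p^{-1}\cP_HG$:
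\begin{enumerate}
\item[(a)] $|(Y-G)[x]|\le\gamma$ for all $x\in\sB$ having a flat component;
\item[(b)] $\one_H[|x|]\le(\rho_k+\eps)\prod_j\|x_j\|$ whenever all components of $x$ are sparse;
\item[(c)] $\|\cQ(Y-G)\|_{\max}\le pd^{-1/5}$.
\end{enumerate}
\end{lemma}

Now consider a regular sequence and a Bernoulli sample $\Omega$ of rate $(\rho_k+\eps)p_*$. Let it contain independent samples $\Omega_1$ and $\Omega_2$ of rates $p=(\rho_k+\eps/2)p_*$ and $\eps p_*/2$. Let $G_*$ attain the minimum in (\ref{nstar}), and put
\begin{equation}\label{G}
G=(1-\eta)G_*+\eta W\in\partial(T).
\end{equation}
By (\ref{scales}), $\|G\|_{\max}=(1+o(1))p_*$.

Apply Lemma~\ref{lm:prune} to $\Omega_1$ and $G$, with $\eps/4$ in place of $\eps$, to obtain $Y$. Conditionally on $\Omega_1$, apply Lemma~\ref{lm:golf} to $\Omega_2$ and $E=\cQ(G-Y)$, with $\beta=1$ and $\delta=1/4$. By (\ref{scales}), its hypothesis holds and $\sigma=o(1)$. We get a tensor $Y'$ supported on $\Omega_2$ with $\cQ Y'=E$. By (c),
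\[
\|Y'\|\le\|Y'-E\|+\sqrt D\|E\|_{\max}\le d^{-1/5+o(1)}=o(\gamma).
\]
Our certificate is $\widehat G=Y+Y'$. It is supported on $\Omega$ and satisfies $\cQ\widehat G=\cQ G$. In particular $\langle\widehat G,T\rangle=\|T\|_*$.

\subsection{Verifying Conditions for the Dual Certificate}\label{sec:verify}

Take $x\in\sB$, write $z=z(x)$, and split each $x_j=f_j+g_j$ into its flat and sparse parts. Since $(\rho_k+\eps/4)\|G\|_{\max}/p$ has a limit below one, (b) gives, for large $d$,
\begin{equation}\label{key}
|Y[g]|\le(1-\eta)\prod_j\|g_j\|.
\end{equation}
This is the only step at which the factor $\rho_k$ in the sampling rate is needed.

Expand $Y[x]$ multilinearly. The terms with both a flat and a sparse argument are $O(\gamma)$, by (a) and (\ref{small}). Applying (a) once more to $Y[f]$, we get
\begin{equation}\label{split}
\widehat G[x]=G[f]+Y[g]+O(\gamma).
\end{equation}
By (\ref{small}), $W[f]=W[x]+o(\gamma)$. By the Cauchy--Schwarz inequality, $\prod_j\|f_j\|+\prod_j\|g_j\|\le1$. Thus Lemma~\ref{lm:sub} yields
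\begin{equation}\label{far}
\widehat G[x]\le(1-\eta)\Big(\prod_j\|f_j\|+\prod_j\|g_j\|\Big)+\eta W[x]+O(\gamma)\le1-\eta z^2/2+O(\gamma).
\end{equation}
For large $d$ this is less than one whenever $z\ge\eta/8$.

For smaller $z$, let $R=\widehat G-G$. By (\ref{small}), (\ref{key}) and (\ref{split}), $\|R\|\le2$ for large $d$. Since $\cQ R=0$, we have $R[x]=\sum_{|J|\ge2}(\cQ_JR)[x]$. The term with $J=[k]$ is at most $2z^3$. Every other term has two arguments of norm at most $z$, and also an argument $P_jx_j$. The latter is flat, because $\|P_jx_j\|_\infty\le\sqrt{\mu r_j/d_j}$. By (a) and homogeneity, these terms are $O(\gamma)z^2$. As $G[x]\le1-\eta z^2/2$, we conclude that
\begin{equation}\label{near}
\widehat G[x]\le1-z^2\big(\eta/2-2z-O(\gamma)\big).
\end{equation}
For large $d$ this is less than one when $0<z\le\eta/8$, and it equals one when $z=0$. So $\widehat G$ satisfies the conditions of Lemma~\ref{lm:cert}.

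\subsection{Proof of Theorem \ref{th:1}}

Part (ii) follows from the certificate just constructed, since Lemma~\ref{lm:golf} also provides injectivity.

For (i), the minimax theorem gives a deterministic tensor $\Delta$ with $\|\Delta\|_1\le1$ such that $\langle G',\Delta\rangle\ge p_*$ for all $G'\in\partial(T)$. Entries of subgradients are at most one in absolute value. Therefore
\begin{equation}\label{nec}
T\text{ solves (\ref{prog})}\quad\Longrightarrow\quad\|\cP_\Omega\Delta\|_1\ge p_*.
\end{equation}

We first show that $\Delta$ has little mass on $S=\{\omega:|\Delta(\omega)|>p_*/\log d\}$. Let $G$ be as in (\ref{G}). Since $|S|\le(\log d)/p_*$, we have $\|\cP_SG\|_{\HS}\le2\sqrt{p_*\log d}=o(\eta)$. By Lemma~\ref{lm:sub},
\[
G'=G-\cQ^\perp\cP_SG=\cP_{S^c}G+\cQ\cP_SG
\]
belongs to $\partial(T)$. The matrix entries of $\cQ$ are bounded by $\zeta$, so $\|\cQ\cP_SG\|_{\max}\le2\zeta\log d=o(p_*)$. It follows that
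\[
p_*\le\langle G',\Delta\rangle\le p_*\big(1-\|\cP_S\Delta\|_1\big)+o(p_*),
\]
that is, $\|\cP_S\Delta\|_1=o(1)$.

Let $\Omega$ have rate $p=(1-\eps)p_*$. Markov's inequality gives $\|\cP_{\Omega\cap S}\Delta\|_1=o_\P(p_*)$. The variable $\|\cP_{\Omega\setminus S}\Delta\|_1$ has mean at most $p$ and variance at most $p_*^2/\log d$. Thus $\|\cP_\Omega\Delta\|_1<p_*$ with probability tending to one, and (\ref{nec}) proves (i). \hfill$\square$

\subsection{Proof of Theorem \ref{th:2}}

(i) Let $q\to\infty$ through powers of two, and let $m$ be a multiple of $q$ with $q=m^{o(1)}$. Form an $m\times m$ sign matrix $M$ by replacing each entry of a $q\times q$ Hadamard matrix with a constant block of side $m/q$. Its $q$ nonzero singular values all equal $m/\sqrt q$. Let
\[
T=\sqrt{q/m^3}\;M\otimes(1,\ldots,1)\in\R^{m\times m\times m}.
\]
Then $\mu=1$, $(r_1,r_2,r_3)=(q,q,1)$, $\|T\|=1$ and $\|T\|_*=\|T\|_{\HS}^2=q$. So we may take $W=T$. Every $G\in\partial(T)$ has $\|G\|_1\ge q/\|T\|_{\max}=\sqrt{qm^3}$. Hence $n_*=Dw=\sqrt{qm^3}$, and every subgradient has $\ell_1$ norm at least $n_*$.

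Let $\Omega$ have rate $p=(2/\sqrt3-\eps)p_*$, so that $m^3p^2\to\infty$ and $mp\to0$. A \emph{triangle} is a set $\{(a',b,c),(a,b',c),(a,b,c')\}$ with $a\ne a'$, $b\ne b'$, $c\ne c'$. Call it \emph{clean} if it equals $\Omega\cap(\{a,a'\}\times\{b,b'\}\times\{c,c'\})$. Suppose that $G$ is supported on $\Omega$ and $\|G\|\le1$. Test $G$ against $\sqrt{2/3}\,e_a\pm\sqrt{1/3}\,e_{a'}$ and the analogous vectors in the other two modes. A suitable choice of signs shows that the average of $|G(\omega)|$ over a clean triangle is at most $\sqrt3/2$.

Let $N_\omega$ count the clean triangles containing $\omega$. Given $\omega\in\Omega$, its mean is
\[
\lambda=3(m-1)^3p^2(1-p)^5\to\infty.
\]
Two positions lie in at most $2m$ triangles. So the conditional second moment of $N_\omega$ is at most $\lambda+4mp\lambda+(1-p)^{-10}\lambda^2=(1+o(1))\lambda^2$. Consequently $V=\sum_{\omega\in\Omega}|N_\omega-\lambda|$ is $o_\P(\lambda pD)$. Simultaneously for all $G$ as above,
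\[
\lambda\|G\|_1\le\sum_{\omega\in\Omega}N_\omega|G(\omega)|+V\le\frac{\sqrt3}2\sum_{\omega\in\Omega}N_\omega+V\le\frac{\sqrt3}2\lambda|\Omega|+2V.
\]
Thus $\|G\|_1\le(1-\sqrt3\eps/2+o_\P(1))n_*$. With probability tending to one, no subgradient is supported on $\Omega$.

\medskip
(ii) Let $T=u\otimes v\otimes v$, where $u,v\in\R^m$ are the unit vectors proportional to $(\log m,1,\ldots,1)$ and $(1,\ldots,1)$. Lemma~\ref{lm:one} gives $p_*=w=\|u\|_\infty/m$, so we may take $G_*=W=T$. Repeat the construction of Section~\ref{sec:construct} with $p=(1+\eps/2)p_*$.

The slice $Y(1,\cdot,\cdot)$ has at most one nonzero entry in each row and column, so its spectral norm is at most $p_*/p$. All other entries of $Y$ are at most $1/\log m$ in absolute value. By Lemma~\ref{lm:prune}(b),
\[
|Y[g]|\le\big\{(1+\eps/2)^{-1}+O(1/\log m)\big\}\prod_j\|g_j\|
\]
for sparse $g_j$. So (\ref{key}) holds, and the rest of Section~\ref{sec:verify} applies unchanged. \hfill$\square$

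\subsection{Proof of Theorem \ref{th:3}}

The implication (\ref{nec}) does not use regularity. Since $\E\|\cP_\Omega\Delta\|_1\le n/D$, Markov's inequality gives the first claim. For the second, apply Lemma~\ref{lm:golf} with $E=W$, $p=n/D$, and $\beta+1$ in place of $\beta$. Under (\ref{finite}) it gives $\cQ(Y-W)=0$ and $\|Y-W\|\le2^{-k-2}$. By Lemma~\ref{lm:sub}, $Y[x]\le1-z(x)^2/4$ on $\sB$, so Lemma~\ref{lm:cert} applies. The failure probability under uniform sampling is at most $2d^{-\beta-1}\le d^{-\beta}$. \hfill$\square$

\section{Spectral Norm of Tensors with Thin Support}\label{sec:thin}

We regard positions as edges of a $k$-partite hypergraph on the disjoint union of $[d_1],\ldots,[d_k]$. For a set $F$ of edges, let $V(F)$ be the set of vertices that it covers, and put
\[
\phi(F)=|V(F)|-k|F|/2.
\]
Call $H$ \emph{thin} if $\phi(F)\ge k/2$ for every nonempty $F\subseteq H$. Two edges of a thin set share at most $k/2$ vertices, so they do not lie in a common fiber.

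\begin{lemma}\label{lm:thin}
If $H$ is thin, then $\|\one_H\|\le\rho_k$.
\end{lemma}

Equality holds for a single edge when $k\ge4$, and for a triangle when $k=3$. The triangle is the tensor that Yuan and Zhang (2016) used to show that the matrix formula for the subdifferential does not extend to tensors.

In both proofs below, $H$ is nonempty and $\lambda=\|\one_H\|$ is attained at nonnegative unit vectors. We write $x_a$ for their coordinate at the vertex $a$. We remove the edges that meet a zero coordinate, which affects neither $\lambda$ nor thinness.

\subsection{Proof of Lemma \ref{lm:thin} for $k\ge4$}

We use the duality between multilinear inequalities and entropy inequalities (see, e.g., Carlen and Cordero-Erausquin, 2009). Let $X=(X_1,\ldots,X_k)$ be a random edge with $\P\{X=e\}=\lambda^{-1}\prod_{a\in e}x_a$, and let ${\rm Ent}$ denote Shannon entropy. By Gibbs' inequality,
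\[
{\rm Ent}(X)=\log\lambda-\frac12\sum_j\E\log x_{X_j}^2\ge\log\lambda+\frac12\sum_j{\rm Ent}(X_j).
\]
So it suffices to prove $\sum_j{\rm Ent}(X_j)\ge2\,{\rm Ent}(X)$.

List the edges in order of their probabilities $p_1\ge p_2\ge\cdots$. We may assume $p_1<1$. Let $I_j$ be the set of $i\ge2$ for which the mode-$j$ vertex of the $i$th edge is in no earlier edge. The law of $X_j$ is obtained from the masses $p_i$, $i\in\{1\}\cup I_j$, by distributing the remaining mass among them. By concavity of $\psi(t)=-t\log t$, the entropy is smallest when all of it is added to the largest mass $p_1$. Therefore
\[
{\rm Ent}(X_j)\ge\sum_{i\in I_j}\psi(p_i)+\psi\Big(1-\sum_{i\in I_j}p_i\Big)\ge\sum_{i\in I_j}h(p_i),\qquad h(t)=\psi(t)+\frac{t\,\psi(p_1)}{1-p_1}.
\]
The second inequality uses concavity of $\psi$ on $[p_1,1]$.

On $(0,p_1]$ we have $h'(t)\ge-(\log p_1)/(1-p_1)-1\ge0$. So the sequence $h(p_i)$ is nonnegative and nonincreasing. Let $n_i$ be the number of modes $j$ with $i\in I_j$. Thinness of the first $\ell$ edges gives $\sum_{i=2}^\ell n_i\ge k(\ell-1)/2\ge2(\ell-1)$. Summation by parts now yields
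\[
\sum_j{\rm Ent}(X_j)\ge\sum_{i\ge2}n_ih(p_i)\ge2\sum_{i\ge2}h(p_i)=2\,{\rm Ent}(X),
\]
as required. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:thin} for $k=3$}

Put $S=\lambda^{-2}$ and suppose, for a contradiction, that $S<3/4$. Let $\theta_a=Sx_a^2$, and let $\pi_e=\sqrt{\theta_a\theta_b\theta_c}$ for $e=\{a,b,c\}\in H$. The Lagrange conditions at the maximizer give
\[
\sum_{e\ni a}\pi_e=\theta_a,\qquad\sum_e\pi_e=S.
\]
Distinct edges share at most one vertex, and the $\theta_a$ of each mode sum to $S$. By the Cauchy--Schwarz inequality, $\sqrt{\theta_a}=\sum_{\{a,b,c\}\in H}\sqrt{\theta_b\theta_c}\le S$, where the sum is over the edges through $a$. Hence $\theta_a<9/16$ for all $a$.

We use the incidence weights $B_{e,a}=\pi_e/\theta_a\in(0,1]$, in the spirit of Lu and Man (2016). They sum to one over the edges through $a$. Within a single edge $e=\{a,b,c\}$ we drop the subscript $e$. Then $B_aB_b=\theta_c$ and $B_aB_bB_c=\pi_e$. Give $e$ the charge
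\[
f_e=\tfrac32+2\pi_e-B_a-B_b-B_c.
\]
The total charge is negative:
\begin{equation}\label{total}
\sum_ef_e=2S-\phi(H)\le2S-\tfrac32<0.
\end{equation}
We shall contradict this by partitioning $H$ into groups of nonnegative charge. Direct expansion gives, for any labeling of the vertices of $e$,
\begin{align}
f_e&=(1-B_a)(1-B_b)+2(\tfrac12-\theta_c)(\tfrac12-B_c)\label{i1}\\
&=2(\tfrac12-\theta_b)(\tfrac12-\theta_c)+(1-B_a)(1-B_b-B_c+2\pi_e)\label{i2}\\
&=\tfrac12-\sum_{u\in e}(\theta_u-\pi_e)+\prod_{u\in e}(1-B_u).\label{i3}
\end{align}

Call $e$ \emph{deficient} if $f_e<0$, and label its vertices so that $B_a\ge B_b\ge B_c$. Since $B_b^2\le\theta_c$, we have $B_b<3/4$. If $B_c\ge1/2$, then $1-2\theta_c\le1-B_a$ and $0\le B_c-1/2\le1-B_b$, so (\ref{i1}) would give $f_e\ge0$. Thus $B_c<1/2$, and (\ref{i1}) forces $\theta_c>1/2$. In summary,
\[
\max(\theta_a,\theta_b)\le B_c<\tfrac12<\theta_c\le B_b<\tfrac34.
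\]
Call $c$ the \emph{hub} and $b$ the \emph{link} of $e$. Put $s_e=\theta_c-1/2\in(0,1/16)$ and $t_e=1/2-\theta_b\in(0,1/2)$. By (\ref{i1}),
\begin{equation}\label{deficit}
-f_e\le2s_et_e<1/16.
\end{equation}

Since $B_{e,b}<1$, some other edge $g$ contains the link $b$. Choose one and assign $e$ to it. We have $B_{g,b}\le1-B_{e,b}\le1/2-s_e$. Identity (\ref{i1}) for $g$, with $b$ in the role of $c$, gives
\begin{equation}\label{pay}
f_g\ge2s_et_e.
\end{equation}
In particular $g$ is not deficient. Distinct deficient edges have distinct links, because $B_{e,b}>1/2$. So at most three edges are assigned to $g$. We group each nondeficient edge $g$ with the edges assigned to it. If there is at most one of these, the group has nonnegative charge by (\ref{deficit}) and (\ref{pay}). Three cases remain.

\medskip\noindent{\it Case 1: three edges are assigned to $g$.} All three weights of $g$ are below $1/2$. So (\ref{i1}) gives $f_g\ge1/4>3/16$, and (\ref{deficit}) applies.

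\medskip\noindent{\it Case 2: two edges $e,e'$ with different hubs are assigned to $g$.} Let $c$ be the hub of $e$ and $b'$ the link of $e'$. Only the hub of $e'$ has $\theta>1/2$ among its vertices, so $c\notin e'$. Therefore
\[
\tfrac34>S\ge\theta_c+\pi_{e'}>\theta_c+\tfrac12\theta_{b'}=\tfrac34+s_e-\tfrac12t_{e'}.
\]
Thus $2s_e<t_{e'}$, and symmetrically $2s_{e'}<t_e$. By (\ref{deficit}), $-f_e-f_{e'}\le2t_et_{e'}$. The weights of $g$ at the two links are below $1/2$, so (\ref{i2}) gives $f_g\ge2t_et_{e'}$.

\medskip\noindent{\it Case 3: two edges $e,e'$ with the same hub are assigned to $g$.} The three edges meet pairwise in three different vertices, and cover six vertices. Four edges of a thin set cover at least eight vertices, so any other edge contains at most one of these six. It follows that every edge of $H$ is adjacent to at most two of $e,e',g$, where adjacent means distinct and intersecting. The sum in (\ref{i3}) is the total $\pi$-weight of the adjacent edges. Hence $f_e+f_{e'}+f_g\ge3/2-2S>0$.

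\medskip
Every group has nonnegative charge, which contradicts (\ref{total}). \hfill$\square$

\section{Concentration Inequalities for Sparse Tensors}\label{sec:conc}

\subsection{Probability Bounds}

Let $\Omega$ be a Bernoulli sample of rate $p$, and let $A$ be deterministic. The matrix of $\cQ$ has entries bounded by $\zeta$ and rows of squared norm at most $\zeta$. Bernstein's inequality and a union bound give, for $0<t\le1$,
\begin{equation}\label{bern}
\P\big\{\|\cQ(p^{-1}\cP_\Omega A-A)\|_{\max}>t\|A\|_{\max}\big\}\le2D\exp\{-3pt^2/(8\zeta)\}.
\end{equation}

We also need a spectral bound that improves when the test vectors have small coordinates. Let $\tau_1(x)\le\cdots\le\tau_k(x)$ be the ordered sup norms of $x_1,\ldots,x_k$. The proof belongs to the family of discretization arguments going back to Friedman, Kahn and Szemer\'edi (1989). The device of leaving the largest mode unrestricted also appears in Lucca and Pesenti (2026).

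\begin{lemma}\label{lm:conc}
Let $\|A\|_{\max}\le1$ and $Z=\cP_\Omega A-pA$, and let $\kappa,\sigma$ be as in (\ref{ks}). With probability at least $1-d^{-\beta}$, for all $x\in\sB$,
\[
|Z[x]|\le C\sigma+C\kappa\min\Big\{\tau_3(x)^{1/2},\ (pd^2+\log d)^{1/2}(\log d)^k\,\tau_1(x)\Big\}.
\]
In particular $\|Z\|\le C(\kappa+\sigma)$.
\end{lemma}

\begin{pf}{Lemma \ref{lm:conc}}
Let $s_j\le d_j$ be powers of two. Denote the two largest by $s\ge t$, and the product of the others by $m$. Consider tuples $y$ in which $y_j$ has sup norm at most one and at most $s_j$ nonzero coordinates. We claim that, with probability at least $1-d^{-\beta}$, all such sizes and tuples satisfy
\begin{align}
|Z[y]|&\le C\big(\sqrt{pmts\,L_s}+L_s\big),\qquad L_s=(1+\beta)s\log(ed/s),\label{b1}\\
|Z[y]|&\le C\big(pd^{1+\delta}mt+\kappa t\big),\label{b2}\\
|Z[y]|&\le C(1+\beta)m(pd^2+\log d).\label{b3}
\end{align}

For (\ref{b1}), multilinearity lets us assume that all coordinates are $0$ or $\pm1$. There are at most $(2ed/s)^{ks}$ such tuples. For each we apply Bernstein's inequality, with variance at most $pmts$.

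For (\ref{b2}), take the product of the supports of the $y_j$, and replace the factor belonging to $s$ by the whole mode. The number $N$ of sampled positions in this set has mean at most $pdmt$, and $|Z[y]|\le N+pdmt$. Chernoff's bound gives $\P\{N\ge u\}\le(epdmt/u)^u\le d^{-\delta u}$ for $u\ge epd^{1+\delta}mt$. There are at most $(d+1)^{kt}$ such sets.

For (\ref{b3}), Chernoff's bound shows that every slice with two free modes contains at most $C(1+\beta)(pd^2+\log d)$ sampled positions. The product of the supports lies in at most $m$ such slices. For large $C$, each of the three bounds fails with probability at most $d^{-\beta-k-1}$ for given sizes. There are at most $d^k$ choices of sizes, so the claim follows.

Now rank the coordinates of $x_j$ by decreasing absolute value. For each power of two $u\le d_j$, let $a_j(u)$ be $\sqrt u$ times the absolute value of rank $u$. Grouping the ranks in $[u,2u)$ gives $x_j=\sum_ua_j(u)u^{-1/2}y_{j,u}$, where $y_{j,u}$ has sup norm at most one and at most $u$ nonzero coordinates. Moreover,
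\begin{equation}\label{dyadic}
\sum_ua_j(u)^2\le2,\qquad\sum_ua_j(u)\le C\sqrt{\log d},\qquad\sum_u\frac{a_j(u)}{\sqrt u}\le C\|x_j\|_\infty^{1/2}.
\end{equation}
The last bound holds because $a_j(u)/\sqrt u\le\min(\|x_j\|_\infty,u^{-1/2})$.

Put $L=(1+\beta)\log(ed)$, $\Lambda=pd^{1+\delta}$ and $\chi=\{Ls/(\Lambda mt)\}^{1/2}$. Taking the smallest of (\ref{b1})--(\ref{b3}) and dividing by $\sqrt{mts}$, we obtain
\[
|Z[x]|\le C\sum_{s_1,\ldots,s_k}\Big\{\sqrt{pL_s}+\sqrt{L\Lambda}\min(\chi,\chi^{-1})+\kappa\,\frac{\min\{t,\,m(pd^2+\log d)\}}{\sqrt{mts}}\Big\}\prod_ja_j(s_j).
\]
Split the sum according to which modes carry $s$ and $t$, and consider the three terms in turn.

Since $\sum_s\sqrt{L_s}\le C\sqrt{(1+\beta)d}$, the first term contributes at most $C\sigma$ by (\ref{dyadic}).

For fixed $m$, the kernel $\min(\chi,\chi^{-1})$ has bounded row and column sums over dyadic $s,t$. By Schur's test, its sum against the two corresponding sequences $a_j$ is at most $C$. The other modes give a factor $C(\log d)^{(k-2)/2}$. So the second term also contributes at most $C\sigma$.

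The third term is at most $\kappa\sqrt{t/s}/\sqrt m$. Schur's test again bounds the sum over $s\ge t$. By (\ref{dyadic}), each of the other $k-2$ modes gives a factor $C\|x_j\|_\infty^{1/2}$. One of these modes has sup norm at most $\tau_3(x)$, so the contribution is at most $C\kappa\tau_3(x)^{1/2}$. Alternatively, bounding the minimum by the geometric mean shows that the third term is at most $\kappa\{(pd^2+\log d)/s\}^{1/2}$. We have $\prod_ja_j(s_j)\le\sqrt s\,\tau_1(x)$, and there are at most $C(\log d)^k$ summands. This gives the other bound.
\end{pf}

\subsection{Proof of Lemma \ref{lm:golf}}

The matrix Chernoff inequality (Tropp, 2012) states the following. If independent positive semidefinite $N\times N$ matrices have norms at most $\zeta$, and their sum has mean $pI$, then the sum is at least $(p/2)I$ except with probability $Ne^{-p/(8\zeta)}$. So $\cQ\cP_\Omega\cQ\succeq(p/2)\cQ$ except with probability $De^{-p/(8\zeta)}$. This gives injectivity.

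Let $\ell_0=\lceil k\log_2d\rceil$. Let $\Omega$ contain independent samples $\Omega_\ell$ of rates $p_\ell=p(2^{-\ell}+1/\ell_0)/2$, $1\le\ell\le\ell_0$. Starting from $E_0=E$, define
\[
Y_\ell=p_\ell^{-1}\cP_{\Omega_\ell}E_{\ell-1},\qquad E_\ell=E_{\ell-1}-\cQ Y_\ell.
\]
At each step, condition on the earlier ones. Apply (\ref{bern}) with $t=1/4$, using $p_\ell\ge p/(2\ell_0)$, and Lemma~\ref{lm:conc}, using $p_\ell\ge2^{-\ell-1}p$. In the latter we increase $\beta$ by a constant to allow for the union bound. With probability at least $1-d^{-\beta}$, the Chernoff event holds and, for all $\ell$,
\[
\|E_\ell\|_{\max}\le4^{-\ell}\|E\|_{\max},\qquad\|Y_\ell-E_{\ell-1}\|\le C2^{-\ell}(\kappa+\sigma)\|E\|_{\max}/p.
\]

Put $Y_0=\cP_\Omega(\cQ\cP_\Omega\cQ)^{-1}E_{\ell_0}$, with the inverse taken on the range of $\cQ$. Then $\cQ Y_0=E_{\ell_0}$ and $\|Y_0\|_{\HS}^2\le(2/p)\|E_{\ell_0}\|_{\HS}^2\le(2/p)\|E\|_{\max}^2$. The tensor $Y=\sum_{\ell=0}^{\ell_0}Y_\ell$ is supported on $\Omega$, satisfies $\cQ Y=E$, and
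\[
Y-E=\cQ^\perp\Big\{Y_0+\sum_{\ell=1}^{\ell_0}(Y_\ell-E_{\ell-1})\Big\}.
\]
By Lemma~\ref{lm:sub}, $\cQ^\perp$ increases the spectral norm by a factor of at most $2^k$. The bound follows. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:prune}}

Let $\xi\in(0,1/2)$ be a small constant, to be chosen in terms of $\eps$ and $k$. Define the constants
\[
t_0=\xi^2,\quad t_{i+1}=\xi t_i^{2k},\quad i_0=\lceil k/\xi^2\rceil,\quad h=\lceil kt_{i_0}^{-2}\rceil,\quad K=h^k+2kh.
\]
An \emph{obstruction} is a set of at most $K$ edges that is not thin, but whose proper subsets are all thin. Since $2\phi$ is an integer, an obstruction has $\phi\le(k-1)/2$. Let $\Gamma$ be the union of the obstructions contained in $\Omega$, and put $H=\Omega\setminus\Gamma$. Every subset of $H$ with at most $K$ edges is thin. In particular, $H$ has at most one position in each fiber.

\medskip\noindent{\it Few edges are deleted at each vertex.} Let $N_a$ count the obstructions in $\Omega$ that cover the vertex $a$. Let $F$ be an obstruction and $U$ a set of edges, both covering $a$. Then
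\[
\phi(U\cup F)-\phi(U)=\phi(F)-\big\{|V(U)\cap V(F)|-k|U\cap F|/2\big\}\le(k-3)/2.
\]
Indeed, the difference is zero if $F\subseteq U$. The expression in braces is at least one if $U\cap F$ is empty, and at least $\phi(U\cap F)\ge k/2$ in the remaining case.

Hence a union $U$ of eight obstructions covering $a$ has $\phi(U)-1\le4(k-3)$. Such $8$-tuples fall into boundedly many isomorphism types. The expected number in $\Omega$ of a given type is at most $d^{|V(U)|-1}p^{|U|}=d^{\phi(U)-1+o(1)}$. So $\E N_a^8\le d^{4(k-3)+o(1)}$, and $\P\{N_a>d^{k/2-5/4}\}\le d^{-2+o(1)}$. With probability tending to one,
\begin{equation}\label{deleted}
\max_a|\{e\in\Gamma:a\in e\}|\le Kd^{k/2-5/4},\qquad|\Gamma|\le Kd^{k/2-1/4}.
\end{equation}

\medskip\noindent{\it Proof of (a).} Apply Lemma~\ref{lm:conc} with $\beta=1$ and $\delta=1/4$, both to $A=G/p$ and to the all-ones tensor. Since $p\le d^{-3/2+o(1)}$, we have $\sigma\le d^{-1/8+o(1)}$. In both cases $|Z[x]|\le d^{-1/8+o(1)}$ when $x\in\sB$ has a flat component. Combining the all-ones case with (\ref{small}), we find that every $x\in\sB$ with a sparse component satisfies
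\begin{equation}\label{positive}
\one_\Omega[|x|]\le C\tau_3(x)^{1/2}+o(\gamma),\qquad\text{and}\qquad\one_\Omega[|x|]=o(\gamma)\ \text{ if $x$ also has a flat component}.
\end{equation}

Let $x\in\sB$ have a flat component. Then $|(Y-G)[x]|\le o(\gamma)+\one_\Gamma[|x|]$. Split the other components into flat and sparse parts. The terms containing a sparse part are $o(\gamma)$ by (\ref{positive}). By (\ref{deleted}), the remaining term is at most $|\Gamma|d^{-k/2+k\nu}\le Kd^{-1/8}$. This proves (a).

\medskip\noindent{\it Proof of (b).} We may assume that the $x_j$ are nonnegative sparse unit vectors. Their squared coordinates sum to $k$. So for some $i<i_0$, the coordinates with values in $(t_{i+1},t_i]$ have squares summing to at most $\xi^2$. Set these coordinates to zero. By (\ref{positive}) and homogeneity, this changes $\one_H[x]$ by at most $C\xi$.

Call a vertex \emph{large} if its coordinate exceeds $t_i$, and \emph{small} if its coordinate lies in $(0,t_{i+1}]$. Each mode has at most $t_i^{-2}$ large vertices, so there are at most $h$ in all. We ignore edges through zero coordinates. By (\ref{positive}), the edges with three or more small vertices contribute at most $C\xi+o(1)$. Each fiber contains at most one edge, so the edges with exactly one small vertex contribute at most $kt_i^{-2(k-1)}t_{i+1}\le k\xi$. There are at most $h^k$ edges with no small vertex.

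The edges with exactly two small vertices form a multigraph on the small vertices. Each of its components has at most $2h$ edges. Otherwise some $2h+1\le K$ edges would be connected in the multigraph and would cover at most $(2h+2)+h$ vertices, whereas thinness requires at least $3h+3$.

For each component $\mathcal C$, multiply the coordinates of its small vertices by $\sqrt{y_{\mathcal C}}$, where $y_{\mathcal C}\ge0$. The contribution of the edges with two small vertices is linear in $(y_{\mathcal C})$, and the squared norms of the $k$ vectors are affine in it. Maximize this contribution subject to all $k$ norms being at most one. The feasible set is a polytope containing the point $y_{\mathcal C}\equiv1$. Apart from nonnegativity it has $k$ constraints, so an optimal extreme point has at most $k$ nonzero coordinates.

We have thus found $x'\in\sB$ and $F\subseteq H$, with $|F|\le h^k+2kh=K$, such that the original tuple satisfies
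\[
\one_H[x]\le\one_F[x']+C\xi+o(1).
\]
The set $F$ is thin, so $\one_F[x']\le\rho_k$ by Lemma~\ref{lm:thin}. As $C$ depends only on $k$, choosing $\xi$ with $C\xi\le\eps/2$ proves (b).

\medskip\noindent{\it Proof of (c).} By (\ref{scales}) and (\ref{bern}), $\|\cQ(p^{-1}\cP_\Omega G-G)\|_{\max}\le pd^{-1/4+o(1)}$ with probability tending to one. The entries of each $P_j$ are at most $d^{-1+o(1)}$ in absolute value. By (\ref{Q}), $|\langle\cQ e_\omega,e_{\omega'}\rangle|$ is at most $d^{1-k+o(1)}$ if $\omega$ and $\omega'$ share a vertex, and at most $d^{-k+o(1)}$ otherwise. So (\ref{deleted}) gives
\[
\|\cQ(p^{-1}\cP_\Gamma G)\|_{\max}\le d^{-k/2-1/4+o(1)}=pd^{-1/4+o(1)}.
\]
Adding the two bounds proves (c). \hfill$\square$

\section{Discussions}\label{sec:disc}

The threshold $n_*$ has a simple interpretation. A certificate can put weight at most one on each observed entry, so at sampling rate $p$ it can imitate only those subgradients whose entries are at most $p$. For regular tensors of order at least four, this is asymptotically the only obstacle. At order three, triangles in the sample form a second obstacle. Lemma~\ref{lm:thin} shows that no configuration that survives the deletion step is worse than a triangle.

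Two questions remain. For an individual third order tensor, we determine the transition only within the factor $2/\sqrt3\approx1.155$. Theorem~\ref{th:2} shows that no single multiple of $n_*$ serves as the threshold for all of them. Also, when the rank grows like a power of $d$, Theorem~\ref{th:3} still applies, but we do not know the sharp constant. Finally, our lower bounds concern the program (\ref{prog}) and do not restrict other estimators.

\end{document}
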